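# Curvature Lower Bounds for Diagonally Dominant DC Decompositions of Polynomial Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex-concave procedure starts from a decomposition $f=g-h$ into convex functions, preferably of small curvature. Murti, Kashyap and Bhattacharyya search for one with linear programs that keep both Hessians diagonally dominant on a polytope. We determine how much such a search can gain, measuring a decomposition by the largest trace of the Hessian of $g+h$. For every polynomial of degree $d$ on the cube $[-1,1]^n$, no diagonally dominant decomposition improves on a constant Gershgorin shift by more than a factor $d^3(2+\sqrt3)^d$. This factor depends neither on $n$ nor on the degree of the decomposition, and the base $2+\sqrt3$ is optimal. We also show that, on the cube, requiring diagonal dominance costs a worst-case factor $\Theta(n)$ in degrees two and three, and $\Theta(n^{3/2})$ in every higher degree. Finally, we give polynomials of degree $O(\log n)$ whose Hessians have trace norm at most one throughout the cube, although all their $C^2$ decompositions have curvature $\Omega(n)$.

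## 1 INTRODUCTION

MAP inference in a continuous Markov random field amounts to minimizing a potential $f$. In vision problems such as shape-from-shading, $f$ is a polynomial of low degree in thousands of variables, and the feasible set is a cube. A successful approach (Wang et al., 2014) is to write $f$ as a difference of convex (DC) functions and run the convex-concave procedure, or CCCP (Yuille and Rangarajan, 2003).

There are many such decompositions, and those with less curvature give tighter convex models of $f$. Ahmadi and Hall (2018) therefore proposed to optimize over them. Murti et al. (2024) did so over polytopes, with the largest trace of a Hessian as the objective. Their semidefinite program, SDP-Local, is too expensive for large fields. Their scalable constructions, DD-Local and DD-Linear, require instead that both Hessians be diagonally dominant at every feasible point.

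Diagonal dominance can also be obtained without a search, by adding to each diagonal entry a constant that covers the worst case of its row. This *Gershgorin shift* is the idea behind the αBB method (Adjiman et al., 1998). It looks wasteful in high dimension, because different rows may reach their worst cases at different points. One would expect a decomposition of high degree to place curvature only where it is needed, and so to save a factor that grows with $n$.

We show that, for potentials of fixed degree on a cube, diagonal dominance rules this out. Below, the curvature of a decomposition is the maximum of $\operatorname{Tr}(H_g+H_h)$. Our contributions are the following.

1. In Theorem 1, we prove a lower bound for every instance. For any polynomial of degree $d$ on the cube, the Gershgorin shift is within a factor $d^3(2+\sqrt3)^d$ of every diagonally dominant decomposition. Comparing Hessians one point at a time gives only the factor $2n$. The bound extends to other polytopes, with a constant that depends on their aspect ratio.

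2. In Theorem 2, we construct polynomials, in sufficiently many variables, for which the gain is at least $(2+\sqrt3)^{d-2}/16$. The largest possible gain is therefore $(2+\sqrt3)^{d+O(\log d)}$.

3. In Theorem 3, we find the worst-case cost of diagonal dominance on the cube in every degree, relative to unrestricted decompositions. For cubics it is $\Theta(n)$, as it is for a single matrix. From degree four onward it is $\Theta(n^{3/2})$.

4. In Theorem 4, we drop diagonal dominance. For a potential of degree $O(\log n)$ built from binary search, every decomposition has curvature $\Omega(n)$ times the pointwise lower bound. This order is the largest possible.

The lower bounds cover all $C^2$ decompositions of the relevant type. They cannot be avoided by raising the Handelman degree or by using stronger positivity certificates.

## 2 NOTATION

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, $Q=[-1,1]^n$, and $e_i$ is the $i$th coordinate vector. We write $H_f$ for the Hessian of $f$ and $\Delta f=\operatorname{Tr}H_f$. The Euclidean norm of a vector is $|x|$. For a matrix, $\|M\|$ is the operator norm and $\|M\|_*$ is the trace norm. A symmetric matrix is *diagonally dominant* (DD) if $M_{ii}\ge\sum_{j\ne i}|M_{ij}|$ for all $i$. Such a matrix is positive semidefinite. A function is *separable* if it is a sum of univariate functions of the coordinates.

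Let $T_k$ be the Chebyshev polynomial of degree $k$, and put $\lambda=2+\sqrt3$. Then
$$T_k(2)=\frac{\lambda^k+\lambda^{-k}}2,\qquad T_k'(2)=\frac{k(\lambda^k-\lambda^{-k})}{2\sqrt3}.$$

## 3 BACKGROUND

This section defines the quantities we compare and states the classical inequalities we use. Earlier work is discussed further in Appendix A.

### 3.1 Local DC Decompositions and Their Curvature

Let $\Gamma\subset\mathbb R^n$ be a polytope with nonempty interior, and let $f$ be a polynomial.

**Definition 1.** *A decomposition of $f$ on $\Gamma$ is a pair $(g,h)$ of functions, $C^2$ near $\Gamma$ and convex on $\Gamma$, with $f=g-h$. It is a DD decomposition if $H_g$ and $H_h$ are DD at every point of $\Gamma$.*

Define
$$\tau(f)=\inf_{(g,h)}\max_\Gamma\Delta(g+h),\qquad \rho(f)=\inf_{(g,h)}\max_\Gamma\Delta h.$$
Let $\tau_{\rm dd}$ and $\rho_{\rm dd}$ be the same infima over DD decompositions. Murti et al. minimize $\max\Delta h$, as a proxy for the smoothness of $g$. We work mainly with $\tau$, which accounts for both components. Since $\Delta(g+h)=2\Delta h+\Delta f$,
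$$\rho\le\tau\le2\rho+\max_\Gamma\Delta f,\qquad \rho_{\rm dd}\le\tau_{\rm dd}\le2\rho_{\rm dd}+\max_\Gamma\Delta f.\tag{1}$$
The two objectives thus agree within a factor of two when $\Delta f\le0$. This includes all multilinear and all concave potentials.

*Remark.* The values of SDP-Local and DD-Local tend to $\rho$ and $\rho_{\rm dd}$ as their degree grows. Indeed, we can approximate $h$ in $C^2$ by a polynomial and add a small multiple of $|x|^2$, which makes all inequalities strict. In the DD case, we also approximate the absolute off-diagonal entries from above by polynomials. Certificates then exist by Handelman's theorem and its matrix version (Murti et al., 2024, Theorems 3 and 4).

### 3.2 The Gershgorin Shift

Put
$$R_i(f)=\max_{x\in\Gamma}\sum_{j=1}^n|\partial_{ij}f(x)|,\qquad G(f)=\sum_{i=1}^nR_i(f),\qquad \tau_0(f)=\max_{x\in\Gamma}\|H_f(x)\|_*.$$
The Gershgorin shift is the quadratic $q(x)=\frac12\sum_iR_i(f)x_i^2$. Both $q+f$ and $q-f$ have DD Hessians. Hence $\big(\frac{q+f}2,\frac{q-f}2\big)$ is a DD decomposition, with curvature $G(f)$. We obtain
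$$\tau_0\le\tau\le\tau_{\rm dd}\le G\le n^{3/2}\tau_0,\qquad \tau\le n\tau_0.\tag{2}$$
The first inequality follows from $\|H_g-H_h\|_*\le\operatorname{Tr}(H_g+H_h)$, and the fourth from $\|Me_i\|_1\le\sqrt n\|M\|_*$. For the last, replace $q$ by $\frac12\tau_0|x|^2$.

### 3.3 Classical Inequalities

Markov's inequality states that $|P'(0)|\le2d^2\max_{[0,1]}|P|$ for univariate polynomials of degree at most $d$. Bernstein's inequality states that $\max|S'|\le k\max|S|$ for trigonometric polynomials of degree at most $k$. The next lemma is a known consequence (see Sarantopoulos, 1991; Harris, 2010). We include its short proof in Appendix B.

**Lemma 1.** *Let $D=-D$ be a convex subset of $\mathbb R^n$. Let $P$ be a polynomial of degree at most $k$, where $k\ge1$, with $|P|\le M$ on $D$. Then $|\langle\nabla P(ra),v\rangle|\le M\,T_k'(r)$ for all $a,v\in D$ and $r\ge1$.*

For cubic potentials only, we use the noncommutative Grothendieck inequality (Pisier, 1978; Haagerup, 1985). There is an absolute constant $C_0$ with the following property. If a bilinear form $b$ on $\mathbb R^n\times\mathbb R^{n\times n}$ satisfies $|b(x,N)|\le L\|x\|_\infty\|N\|$, then all finite families $x_s,N_s$ satisfy
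$$\Big|\sum_sb(x_s,N_s)\Big|\le C_0L\max_j\Big(\sum_sx_{s,j}^2\Big)^{1/2}\Big(\Big\|\sum_sN_sN_s^\top\Big\|+\Big\|\sum_sN_s^\top N_s\Big\|\Big)^{1/2}.\tag{3}$$
The cited theorem is over $\mathbb C$. Complexifying $b$ multiplies $L$ by at most four.

## 4 A DIMENSION-FREE LOWER BOUND FOR DD DECOMPOSITIONS

In this section, we show that $\tau_{\rm dd}$ and $G$ are comparable for every polynomial, and we find how the ratio can grow with the degree. Complete proofs of all results are given in Appendix B.

### 4.1 Propagation of Curvature

Convexity constrains the curvature along a line through the values of $f$ on that line. Diagonal dominance also constrains it through points that differ from the line in every other coordinate.

**Lemma 2.** *Let $(g,h)$ be a DD decomposition of $f$ on $Q$. Fix $i$, and put $u=g+h$ and $F=\partial_if$. Suppose that $z,w\in Q$ satisfy $z_i=0$ and $|w_j-z_j|\le1-|w_i|$ for all $j\ne i$. Then*
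$$\frac12\int_{-1}^1\partial_{ii}u(z+se_i)\,ds\ \ge\ \Big|F(w)-\frac{F(z+e_i)+F(z-e_i)}2\Big|.$$

### 4.2 Comparison with the Gershgorin Shift

Diagonal dominance immediately gives $R_i(f)\le2\partial_{ii}(g+h)$ at the point where row $i$ is worst. That point depends on $i$, so this yields only $G\le2n\,\tau_{\rm dd}$. Our main result supplies a single distribution that detects the worst case of every row.

**Theorem 1** (Dimension-free bound)**.** *Let $d\ge2$, and suppose that $Q\subseteq\Gamma\subseteq\kappa Q$. Put*
$$K=4d^2\,T_{d-1}'(2\kappa).$$
*There is a probability measure $\pi$ on $Q$, depending only on $n$ and $d$, with the following property. For every polynomial $f$ of degree at most $d$, every DD decomposition $(g,h)$ of $f$ on $\Gamma$, and every $i\in[n]$,*
$$R_i(f)\le K\int\partial_{ii}(g+h)\,d\pi.$$
*When $\Gamma=Q$, we have $K\le\frac13d^3\lambda^d$.*

*Proof Sketch.* Let each coordinate be uniform on $[-1,1]$ with probability $\varepsilon$, and zero otherwise. Lemma 2 bounds the mean of $\partial_{ii}(g+h)$ from below by the absolute value of a polynomial in $\varepsilon$. Markov's inequality at $\varepsilon=0$ then controls the oscillation of $\partial_if$ on a double cone containing $Q/2$. Lemma 1 extends this control to $\Gamma$. □

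A translation and a uniform dilation put any full-dimensional polytope in this position for some $\kappa$, without changing any ratio. Summing over $i$ and using (1) gives the following.

**Corollary 1.** *Under the hypotheses of Theorem 1,*
$$G(f)/K\le\tau_{\rm dd}(f)\le G(f).$$
*If also $\Delta f\le0$ on $\Gamma$, then $G(f)/(2K)\le\rho_{\rm dd}(f)\le G(f)$. For such potentials, DD-Local at any degree improves on the choice $h=q$ by at most a factor $2K$ in its own objective.*

### 4.3 Optimality of the Dependence on the Degree

Let $m$ be the largest power of two with $2m\le n$, so that $m>n/4$. Write the first $2m$ variables as $(x,y)\in[-1,1]^m\times[-1,1]^m$. Our examples do not depend on the remaining variables. Let $\chi_1,\dots,\chi_m\in\{\pm1\}^m$ be the rows of a Hadamard matrix, and put
$$\hat y_t=\langle\chi_t,y\rangle/m,\qquad \xi_t=x_t+\hat y_t.$$
Each $\hat y_t$ equals one at $y=\chi_t$. Few of them can be large at once, because
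$$\sum_t\hat y_t^2=|y|^2/m\le1.\tag{4}$$

**Lemma 3.** *Let $\psi\in C^2(\mathbb R)$ be convex, and suppose that $\sum_t\psi''(\xi_t)\le S$ on $Q$. Then the Hessian of $\sum_t\psi(\xi_t)+\frac Sm|y|^2$ is DD on $Q$, with trace at most $4S$.*

**Theorem 2** (Optimal base)**.** *Let $d\ge2$, $n\ge4\lambda^{2d-4}$ and $\Gamma=Q$. There is a polynomial $f$ of degree $d$ with*
$$G(f)\ge\frac{\lambda^{d-2}}{16}\,\tau_{\rm dd}(f)>0.$$
*Moreover, every decomposition of $f$ with $h$ separable or quadratic has $\max_Q\Delta h\ge\frac1{32}\lambda^{d-2}\tau_{\rm dd}(f)$.*

*Proof Sketch.* Take $f=-\sum_t\phi(\xi_t)$ with $\phi''=T_{d-2}$. The Gershgorin shift pays $T_{d-2}(2)$ for every $t$. By (4) and Lemma 3, a DD decomposition needs only a constant per term on average. □

The last claim applies to DD-Linear, whose $h$ is separable. The same family shows that the comparison for the one-sided objective needs some hypothesis on $f$. A potential with large positive curvature can leave almost all of the cost in $g$.

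**Proposition 1.** *On $Q$ there is a cubic $f$ with $\rho_{\rm dd}(f)\le6$, for which every decomposition with $h$ separable or quadratic has $\max_Q\Delta h\ge n/8$.*

## 5 THE COST OF DIAGONAL DOMINANCE

We now compare DD decompositions with unrestricted ones. A single symmetric matrix $M$ is a difference of DD matrices with total trace at most $\sum_{ij}|M_{ij}|\le n\|M\|_*$. This suggests a worst-case loss of order $n$. The prediction is correct for cubics, but fails for quartics.

**Theorem 3** (Cost of diagonal dominance)**.** *Let $\Gamma=Q$. With absolute implied constants, the supremum over nonaffine polynomials of degree at most $d$ satisfies*
$$\sup_f\frac{\tau_{\rm dd}(f)}{\tau(f)}=\begin{cases}\Theta(n),&d=2,3,\\ \Theta(n^{3/2}),&d\ge4.\end{cases}$$
*Specifically, the concave quartic*
$$f(x,y)=-\frac m{12}\sum_{t=1}^m\Big(\frac{x_t}{\sqrt m}+\hat y_t\Big)^4\tag{5}$$
*has $\rho(f)\le\tau(f)\le8$, while $\tau_{\rm dd}(f)\ge n^{3/2}/24$ and $\rho_{\rm dd}(f)\ge n^{3/2}/48$.*

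*Proof Sketch.* In (5), the row of $x_t$ has absolute sum of order $\sqrt m$ near $y=\chi_t$. Lemma 2 transfers all $m$ of these demands to the slice $y=0$. For cubics, the Hessian is affine, and (3) gives $G=O(n\tau_0)$. □

On the potential (5), the values of SDP-Local thus tend to a limit of at most $8$. The value of DD-Local is at least $n^{3/2}/48$ at every degree.

## 6 A LOWER BOUND FOR ARBITRARY DC DECOMPOSITIONS

It remains to examine the first inequality in (2). One might hope that, without diagonal dominance, some decomposition always comes close to the pointwise bound $\tau_0$. This fails already in logarithmic degree.

**Theorem 4** (Unrestricted decompositions)**.** *There is an absolute constant $c>0$ such that, for every $n$, some polynomial $f$ of degree at most $18\log_2(n+1)+2$ has both of the following properties.*

1. *$\|H_f(x)\|_*\le\sum_{ij}|\partial_{ij}f(x)|\le1$ for all $x\in Q$.*
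2. *Every decomposition $(g,h)$ of $f$ on $Q$ has $\max_Q\Delta g\ge cn$ and $\max_Q\Delta h\ge cn$.*

*Proof Sketch.* Move the coordinates from $0$ to random values $\pm\frac12$, one at a time. A polynomial that simulates binary search recognizes which coordinate is moving and switches on curvature in that direction. It uses only a bounded amount of curvature at any point. A convex component, however, must accumulate the curvature of all $n$ moves. □

For this potential, the choice $h=|x|^2/2$ is optimal up to an absolute constant. In particular, SDP-Local can improve on it by only a constant factor.

## 7 CONCLUSIONS

For polynomials of degree $d$ on a cube, the largest gain in total curvature that DD decompositions offer over the Gershgorin shift lies between $\lambda^{d-2}/16$ and $d^3\lambda^d/3$. At fixed degree, a gain that grows with the number of variables requires giving up pointwise diagonal dominance. For quartics, doing so can be worth a factor of order $n^{3/2}$.

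These results concern curvature, not CCCP iteration counts, and they are consistent with the constant-factor speedups observed by Murti et al. Our constants are not optimized; for quartics on the cube, $K=2880$. We also do not claim that $R_i(f)$ can be computed efficiently for dense potentials. We leave open whether the factor $d^3$ can be removed, and how large $\tau/\tau_0$ can be in fixed degree.

# APPENDIX

Appendix A places the results among earlier work and credits the techniques we borrow. Appendix B proves the statements in the order in which they appear.

## A RELATED WORK

### A.1 Optimized DC Decompositions

Bomze and Locatelli (2004) studied undominated decompositions of quadratics. Ahmadi and Hall (2018) treated general polynomials, introduced trace objectives, and proved that optimizing over decompositions is NP-hard. Their LP relaxation makes a *Gram matrix* diagonally dominant. That is a different condition from ours, and Theorem 1 does not address it. The pointwise condition is the one in Lemma 3 and Theorems 7–9 of Murti et al. (2024), whose guarantees concern feasibility and running time. We know of no earlier bound on the quality of these decompositions beyond what follows from individual Hessians.

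The closest result in spirit is due to Pirani (2026), who shows that a quadratic component minimizes the dimension spanned by the ranges of $H_g$. He also shows by example that this dimension can exceed its pointwise lower bound. His criterion does not reward a component for being curved in different directions at different points, which is the issue for the trace.

### A.2 Gershgorin Shifts

Diagonal shifts based on Gershgorin's theorem are standard in αBB (Adjiman et al., 1998). Hladík (2013) bounds each row as a whole, as we do, and Hladík (2015) optimizes the scaling of the rows. Our shift is the two-sided version, which handles $f$ and $-f$ together. These works compare constant shifts with one another. Theorem 1 compares a constant shift with all nonconstant DD alternatives.

### A.3 Sources of the Techniques

Lemma 2 rests on the known fact that a map with DD Jacobian is monotone in the $\ell_\infty$ sense (Davydov et al., 2024). Averaging down to a univariate polynomial and applying Markov's inequality is the method of Nisan and Szegedy (1994). Summing second differences along a dyadic martingale, as in Theorem 4, was used for DC functions by Kalton et al. (2006).

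## B PROOFS OF THE MAIN RESULTS

When an example uses fewer than $n$ variables, we prove its lower bounds on the slice where the unused variables vanish. Restriction preserves convexity and diagonal dominance, and does not increase the traces of $H_g$ and $H_h$.

### Proof of Lemma 1

For fixed $\theta$, consider
$$\varphi\mapsto P(a\cos\theta\cos\varphi+v\sin\theta\sin\varphi).$$
This is a trigonometric polynomial of degree at most $k$. It is bounded by $M$, because $|\cos\theta\cos\varphi|+|\sin\theta\sin\varphi|\le1$. Put $p(s)=\langle\nabla P(sa),v\rangle$. Bernstein's inequality at $\varphi=0$ gives $|\sin\theta|\,|p(\cos\theta)|\le kM$.

At the zeros $s_1,\dots,s_k$ of $T_k$, this says that $|p(s_l)|\le M|T_k'(s_l)|$. Since $\deg p<k$, Lagrange interpolation gives, for $r\ge1$,
$$|p(r)|=\Big|\sum_l\frac{p(s_l)\,T_k(r)}{T_k'(s_l)(r-s_l)}\Big|\le M\sum_l\frac{T_k(r)}{r-s_l}=M\,T_k'(r).\qquad\square$$

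### Proof of Lemma 2

Let $a,b\in Q$, and suppose that $v=b-a$ satisfies $v_i=\|v\|_\infty$. For every DD matrix $M$,
$$(Mv)_i\ge v_i\Big(M_{ii}-\sum_{j\ne i}|M_{ij}|\Big)\ge0.$$
Hence $\partial_ig$ and $\partial_ih$ both have nonnegative increments from $a$ to $b$. The sum of these increments is at least the absolute value of their difference:
$$\partial_iu(b)-\partial_iu(a)\ge|F(b)-F(a)|.$$
The hypothesis on $w$ allows us to take $(a,b)=(z-e_i,w)$ and $(a,b)=(w,z+e_i)$. Adding the two inequalities gives
$$\partial_iu(z+e_i)-\partial_iu(z-e_i)\ge|2F(w)-F(z+e_i)-F(z-e_i)|.$$
The left side equals $\int_{-1}^1\partial_{ii}u(z+se_i)\,ds$. □

### Proof of Theorem 1

**Step 1: The measure.** On polynomials of degree at most $d$, viewed as a subspace of $C[0,1]$, the functional $P\mapsto P'(0)$ has norm at most $2d^2$. By the Hahn–Banach and Riesz theorems, it is represented by a nonzero signed measure of total variation at most $2d^2$. Normalizing the absolute value of this measure gives a probability measure $\omega$ on $[0,1]$ with
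$$|P'(0)|\le2d^2\int|P|\,d\omega\qquad\text{whenever }\deg P\le d.\tag{6}$$
For $\varepsilon\in[0,1]$, let $B_j$ be Bernoulli variables of mean $\varepsilon$, and let $V_j$ be uniform on $[-1,1]$, all independent. Put $X_j=B_jV_j$, and write $\mathbb E_\varepsilon$ for the expectation. Let $\pi$ be the law of $X$ when $\varepsilon$ is first drawn from $\omega$.

**Step 2: Applying Lemma 2.** Fix $f$, $(g,h)$ and $i$, and put $u=g+h$ and $F=\partial_if$. Let
$$D=\Big\{p\in\mathbb R^n:\ |p_i|+\max_{j\ne i}|p_j|\le1\Big\}.$$
Fix $p\in D$. Define random points $Z,W\in Q$ by $Z_i=0$, $W_i=p_i$, and
$$Z_j=B_jV_j,\qquad W_j=B_jV_j+(1-B_j)p_j\qquad(j\ne i).$$
For $j\neq i$ we have $|W_j-Z_j|\le|p_j|\le1-|W_i|$, so Lemma 2 applies to every outcome. Put
$$\beta(\varepsilon)=\mathbb E_\varepsilon\Big[F(W)-\frac{F(Z+e_i)+F(Z-e_i)}2\Big].$$
Since $\partial_{ii}u\ge0$, we may discard the event $B_i=0$. This gives
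$$\mathbb E_\varepsilon\,\partial_{ii}u(X)\ge\varepsilon\,\mathbb E_\varepsilon\Big[\frac12\int_{-1}^1\partial_{ii}u(Z+se_i)\,ds\Big]\ge|\varepsilon\beta(\varepsilon)|.\tag{7}$$

**Step 3: Passing to $\varepsilon=0$.** Each of the vectors $W$, $Z+e_i$ and $Z-e_i$ has independent coordinates. Every moment of a single coordinate is affine in $\varepsilon$. A monomial of $F$ involves at most $d-1$ variables, so $\beta$ is a polynomial of degree at most $d-1$.

Moreover, $\beta(0)=F(p)-\gamma$, where $\gamma=\frac12(F(e_i)+F(-e_i))$ does not depend on $p$. Apply (6) to $P(\varepsilon)=\varepsilon\beta(\varepsilon)$ and use (7). We obtain
$$|F(p)-\gamma|\le M:=2d^2\int\partial_{ii}u\,d\pi\qquad\text{for all }p\in D.$$

**Step 4: Passing from $D$ to $\Gamma$.** The set $D$ is symmetric and convex, and $Q\subseteq2D$. For $x\in\Gamma$ and $\sigma\in\{\pm1\}^n$, we therefore have $x/(2\kappa)\in D$ and $\sigma/2\in D$. Lemma 1, applied to $F-\gamma$ with $k=d-1$ and $r=2\kappa$, gives
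$$\sum_j|\partial_{ij}f(x)|=\max_\sigma\langle\nabla F(x),\sigma\rangle\le2M\,T_{d-1}'(2\kappa)=K\int\partial_{ii}u\,d\pi.$$
For $\kappa=1$, we have $K\le\frac2{\sqrt3}d^3\lambda^{d-1}\le\frac13d^3\lambda^d$. □

### Proof of Lemma 3

The Hessian of $\sum_t\psi(\xi_t)$ is $\sum_t\psi''(\xi_t)w_tw_t^\top$, where $w_t=(e_t,\chi_t/m)$.

In the row of $x_t$, the diagonal entry and the absolute off-diagonal sum both equal $\psi''(\xi_t)$. In the row of $y_j$, the entries in the $x$ columns have absolute sum at most $S/m$. Each entry in a $y$ column has absolute value at most $S/m^2$. The off-diagonal sum is thus at most $2S/m$, which the quadratic term adds to the nonnegative diagonal entry.

The trace is at most $(1+1/m)S+2S\le4S$. □

### Proof of Theorem 2

Put $k=d-2$ and $\theta=T_k(2)$, so that $\lambda^k/2\le\theta\le\lambda^k$. The hypothesis on $n$ gives $m\ge\theta^2$.

Let $\phi$, $\phi_+$ and $\phi_-$ vanish at zero together with their first derivatives, and let $\phi''=T_k$ and $\phi_\pm''=\max(\pm T_k,0)$. Then $\phi=\phi_+-\phi_-$. Set $f=-\sum_t\phi(\xi_t)$.

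The polynomial $T_k$ is even or odd, is bounded by one on $[-1,1]$, and is nondecreasing and convex on $[1,2]$. Therefore
$$|T_k(\xi_t)|\le T_k(1+|\hat y_t|)\le1+\theta|\hat y_t|.$$
By (4) and Cauchy–Schwarz, $\sum_t|T_k(\xi_t)|\le m+\theta\sqrt m\le2m$. Lemma 3 with $S=2m$ shows that
$$g=\sum_t\phi_-(\xi_t)+2|y|^2,\qquad h=\sum_t\phi_+(\xi_t)+2|y|^2$$
form a DD decomposition of $f$ with curvature at most $16m$.

At $(x,y)=(e_t,\chi_t)$ we have $\xi_t=2$. There, the row of $x_t$ in $H_f$ has diagonal entry $-\theta$ and absolute sum $2\theta$. Hence $G(f)\ge2m\theta\ge m\lambda^k$. Also $\tau_{\rm dd}\ge\tau_0>0$. This proves the first claim.

If $h$ is separable or quadratic, then $\partial_{x_t}^2h$ depends only on $x_t$. Convexity of $f+h$ at $(e_t,\chi_t)$ forces it to be at least $\theta$ when $x_t=1$. At $x=(1,\dots,1)$ we get $\Delta h\ge m\theta\ge m\lambda^k/2$. Since $\tau_{\rm dd}\le16m$, the second claim follows. □

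### Proof of Proposition 1

Let $\psi''(s)=\frac32-s$, and split $\psi=\psi_+-\psi_-$ as in the preceding proof. Put
$$f=\sum_t\psi(\xi_t)+4|y|^2,\qquad h=\sum_t\psi_-(\xi_t)+\frac3{2m}|y|^2.$$
On $Q$, the quantity $\psi_-''(\xi_t)$ is at most $\frac12$, and it vanishes unless $\hat y_t>\frac12$. By (4), at most three indices satisfy this condition. Lemma 3 with $S=\frac32$ shows that $H_h$ is DD and that $\Delta h\le6$.

Since $\psi_+''(\xi_t)\le\frac72$, Lemma 3 with $S=4m+\frac32$ shows that $H_{f+h}$ is DD as well. Hence $\rho_{\rm dd}(f)\le6$.

Finally, $\partial_{x_t}^2f(e_t,\chi_t)=-\frac12$. As in the preceding proof, every decomposition with $h$ separable or quadratic has $\max_Q\Delta h\ge m/2>n/8$. □

### Proof of Theorem 3

**Step 1: Degree at least four.** The upper bound $n^{3/2}$ is contained in (2). For the lower bound, let $f$ be given by (5), and put $\zeta_t=x_t/\sqrt m+\hat y_t$. Then $|\nabla\zeta_t|^2=2/m$. By (4) and the triangle inequality, $\sum_t\zeta_t^2\le4$. So $-f$ is convex, and
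$$\Delta(-f)=2\sum_t\zeta_t^2\le8.$$
The pair $(0,-f)$ shows that $\tau(f)\le8$.

Now let $(g,h)$ be any DD decomposition, and put $u=g+h$. Fix $t$, so that $F=\partial_{x_t}f=-\frac{\sqrt m}3\zeta_t^3$. For any $x\in[-1,1]^m$ with $x_t=0$, apply Lemma 2 with $z=(x,0)$ and $w=(x,\chi_t)$. Here $F(z+e_t)+F(z-e_t)=0$ and $F(w)=-\sqrt m/3$.

It follows that $\partial_{x_t}^2u(x,0)$ has mean at least $\sqrt m/3$ when $x$ is uniform on $[-1,1]^m$. Summing over $t$ gives
$$\tau_{\rm dd}(f)\ge m^{3/2}/3\ge n^{3/2}/24.$$
The bounds on $\rho$ and $\rho_{\rm dd}$ follow from (1).

**Step 2: The lower bound in degrees two and three.** The quadratic $f=-\frac1{2n}(\sum_ix_i)^2$ has $\tau(f)=1$. Every DD decomposition satisfies
$$\partial_{ii}(g+h)\ge\sum_{j\ne i}|\partial_{ij}f|=\frac{n-1}n.$$
Hence $\tau_{\rm dd}(f)\ge n-1$.

**Step 3: Reducing the cubic upper bound to a bilinear form.** Let $\deg f\le3$. By (2), it suffices to show that $G(f)=O(n\tau_0)$. Write $H_f(x)=H_f(0)+J(x)$ with $J$ linear. Since $J(x)=\frac12(H_f(x)-H_f(-x))$,
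$$\|J(x)\|_*\le\tau_0\|x\|_\infty.$$
The form $b(x,N)=\sum_{ij}J(x)_{ij}N_{ij}$ therefore satisfies the hypothesis of (3) with $L=\tau_0$.

For $n\times n$ matrices $A,B$ with rows $a_i,b_i$, define
$$\Lambda(A,B)=\sum_i\big(J(a_i)b_i\big)_i.$$
This form is bilinear. It is symmetric because third derivatives are symmetric. On a matrix of rank one, it satisfies
$$\Lambda(\alpha x^\top,B)=b\big(x,\operatorname{diag}(\alpha)B\big).\tag{8}$$
For each $i$, the maximum of $\sum_j|J(x)_{ij}|$ over $Q$ equals $(J(a_i)b_i)_i$ for some sign vectors $a_i,b_i$. Also $\sum_{ij}|H_f(0)_{ij}|\le n\tau_0$. Hence there are sign matrices $A,B$ with
$$G(f)\le n\tau_0+\Lambda(A,B).$$

**Step 4: Bounding $\Lambda(A,B)$.** Take a singular value decomposition $A=\sum_s\sigma_s\alpha_s\beta_s^\top$ with all $\sigma_s>0$. Every row and column of $A$ has squared norm $n$, so
$$\sum_s\sigma_s^2\operatorname{diag}(\alpha_s)^2=nI,\qquad\sum_s\sigma_s^2\beta_{s,j}^2=n\quad(j\in[n]).\tag{9}$$
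Say that a singular value has level $k\in\mathbb Z$ if it lies in $(2^{k-1},2^k]$, and let $k(s)$ be the level of $\sigma_s$. Let $A_k$ and $B_k$ be the level-$k$ parts of the singular value decompositions of $A$ and $B$. Write $A_{\le k}$ and $B_{\le k}$ for their partial sums. By symmetry of $\Lambda$,
$$\Lambda(A,B)=\sum_k\Lambda(A_k,B_{\le k})+\sum_k\Lambda(B_k,A_{\le k-1}).\tag{10}$$
By (8), the first sum equals $\sum_sb(x_s,N_s)$, where
$$x_s=\sigma_s\beta_s,\qquad N_s=\operatorname{diag}(\alpha_s)B_{\le k(s)}.$$

We estimate the three quantities in (3). First, (9) gives $\sum_sx_{s,j}^2=n$. Second, $\|B_{\le k(s)}\|\le2\sigma_s$, so (9) gives $\sum_sN_sN_s^\top\preceq4nI$.

For the third, let $\Pi_l$ be the projection onto the right singular vectors of $B$ at level $l$. These projections are mutually orthogonal, and $B_{\le k}^\top B_{\le k}\preceq\sum_{l\le k}4^l\Pi_l$. By (9), $\sum_{s:k(s)=k}\operatorname{diag}(\alpha_s)^2\preceq4^{1-k}nI$. Therefore
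$$\sum_sN_s^\top N_s\preceq n\sum_l\Big(\sum_{k\ge l}4^{1-k+l}\Big)\Pi_l\preceq\frac{16}3nI.$$

By (3), the first sum in (10) is at most $\sqrt{10}\,C_0n\tau_0$. The same estimates hold for the second sum, with $A$ and $B$ exchanged and one level omitted from each partial sum. Thus $G(f)\le(1+2\sqrt{10}\,C_0)\,n\tau_0$. □

### Proof of Theorem 4

By leaving at most half of the variables unused, we may assume that $n=2^r-1$ with $r\ge1$. All implied constants below are absolute.

**Step 1: Binary search as a polynomial.** Let $b(s)=T_3(s)^2$. Then $0\le b\le1$ on $[-1,1]$, $b(0)=0$ and $b(\pm\frac12)=1$.

Given $x\in Q$, run the following random search, starting from the candidates $\{0,\dots,n\}$. Let $j$ be the smallest element of the upper half of the current candidates. Keep the upper half with probability $b(x_j)$, and otherwise keep the lower half. After $r$ rounds, one candidate remains. No index $j$ is queried twice.

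Let $L_\ell(x)$ be the probability that the output is $\ell$. It is a product of $r$ factors of the form $b(x_j)$ or $1-b(x_j)$, in distinct variables. Put $P_t=L_{t-1}+L_t$ for $t\in[n]$. We claim that
$$P_t(x)=1\quad\text{if }|x_j|=\tfrac12\text{ for all }j<t\text{ and }x_j=0\text{ for all }j>t.\tag{11}$$
Indeed, a query $j\ne t$ then discards neither $t-1$ nor $t$, and the query $j=t$ keeps one of them.

Next, on $Q$,
$$\sum_tP_t\le2,\qquad\sum_{t,j}|\partial_jP_t|=O(r),\qquad\sum_{t,j,k}|\partial_{jk}P_t|=O(r^2).\tag{12}$$
To see this, expand the derivatives of $L_\ell$ by the product rule and fix the rounds whose factors are differentiated. Sum absolute values over the search tree, from the leaves upward. At a node in an undifferentiated round, the two factors sum to one. At a node in a differentiated round, their absolute values sum to at most $2\max|b'|$ or $2\max|b''|$. There are $r$ choices of one round and $r^2$ ordered choices of two. Since each $L_\ell$ occurs in at most two of the $P_t$, (12) follows.

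**Step 2: An oscillating factor.** Put $N=12r$ and
$$\phi(s)=(1-s^2)\big(1-T_N(s)\big)/N^2.$$
Since $12$ divides $N$, we have $\phi(0)=\phi(\pm\frac12)=0$. The Chebyshev differential equation gives
$$\phi''=T_N+\frac{3sT_N'-2(1-T_N)}{N^2}.$$
On $[-1,1]$ we have $|T_N'|\le N^2$ and $\sqrt{1-s^2}\,|T_N'|\le N$. It follows that
$$|\phi|\le2/N^2,\qquad|\phi'|\le2/N,\qquad|\phi''|\le5.\tag{13}$$
For $|s|\le\frac12$, we also get $|\phi''-T_N|\le(\sqrt3N+4)/N^2<\frac14$.

Let $w(s)=\frac12(\frac12-|s|)$. Substitute $s=\sin\theta$, and keep only the range $|\theta|\le\pi/12$. There, $T_N(s)=\cos N\theta$ runs through $r$ full periods, and $w(\sin\theta)\cos\theta\ge\frac1{10}$. Hence
$$\int_{-1/2}^{1/2}w\,|\phi''|\,ds\ \ge\ \frac1{10}\cdot\frac\pi6\Big(\frac2\pi-\frac14\Big)\ \ge\ \frac1{50}.\tag{14}$$

**Step 3: The potential.** Define
$$f(x)=\sum_{t=1}^nP_t(x)\,\phi(x_t).$$
Its degree is at most $6r+N+2=18r+2$. By (12), (13) and the product rule,
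$$\sum_{j,k}|\partial_{jk}f|=O\big(1+r/N+r^2/N^2\big)\le C_1$$
on $Q$, for an absolute constant $C_1$.

**Step 4: The lower bound.** Let $(g,h)$ be any decomposition of $f$, and put $u=g+h$. Let $Y$ be uniform on $\{\pm\frac12\}^n$, and put $Y^t=(Y_1,\dots,Y_t,0,\dots,0)$. By (11) and the zeros of $\phi$,
$$f(Y^{t-1}+se_t)=\phi(s).$$
Since $g$ and $h$ are convex, $\partial_{tt}u\ge|\partial_{tt}f|=|\phi''(s)|$ along this segment. Taylor's formula and (14) give
$$\mathbb E\big[u(Y^t)-u(Y^{t-1})\big]=\mathbb E\int_{-1/2}^{1/2}w(s)\,\partial_{tt}u(Y^{t-1}+se_t)\,ds\ge\frac1{50}.$$
Summing over $t$ gives $\mathbb Eu(Y)-u(0)\ge n/50$. Since $f(Y)=f(0)=0$, the functions $g$ and $h$ each account for half of this increase.

Let $X$ be uniform on $Q$. Its conditional mean, given the signs of its coordinates, has the law of $Y$. Jensen's inequality, convexity of $h$, and integration by parts now give
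$$\frac n{100}\le\mathbb Eh(X)-h(0)\le\mathbb E\langle X,\nabla h(X)\rangle=\mathbb E\sum_i\frac{1-X_i^2}2\,\partial_{ii}h(X)\le\frac12\max_Q\Delta h.$$
The same argument applies to $g$. The polynomial $f/C_1$ therefore has both required properties. □
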